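# Age of Information in Multiple Sensing: A Short Proof via the First Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor learns the state of a source through $n$ parallel servers. Updates reach the servers according to independent Poisson processes, service times are exponential, and each arrival preempts the update in service. Javani, Zorgui and Wang obtained the average age of information for one source and identical servers by a stochastic hybrid system analysis. We give a short elementary proof of their formula for all $n$ and all positive rates. Because of preemption, the stationary age is distributed as the time that an initially empty network takes to make its first delivery. Until that delivery the number of busy servers can only grow, and the terms of the formula are the mean times spent with $0,1,\dots,n$ busy servers. In the same queue model, the argument also gives explicit formulas for several sources with identical servers, and for one source with unequal servers.

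**Index Terms:** Age of information, status update, parallel servers, preemption.

## I. Introduction

In sensor networks, vehicular systems and market data feeds, a report loses value as it grows old. The age of information (AoI) [1] measures this loss by how long ago the freshest report at the receiver was generated. One way to lower it is to let several independent servers sense the same source. Their updates can then overtake one another, which complicates the analysis.

In [2], Javani, Zorgui and Wang studied this network with Poisson arrivals, exponential service, and last-come-first-serve queues with preemption in service (LCFS). Their main theorem is a closed form for the average AoI with one source and $n$ identical servers. The proof, repeated in [3], rests on the stochastic hybrid system (SHS) lemma of [4]. Following [5], it sorts the servers by age and introduces fake updates and fake preemptions. It then solves $n+1$ coupled linear equations.

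Later work on gossip networks offers other routes. If idle servers are made to resend their last update, the network becomes a two-hop gossip network. In [6], Yates derived an SHS recursion for the average age in gossip networks. Nasser, Issa and Abou-Faycal [7] and Maranzatto and Michelen [8] identified the age with a shortest-path length under independent exponential edge weights. The former used moment generating functions, and the latter reversed time and explored the graph backwards. Specializing [8] is the shortest earlier route to the formula that we know. It takes three steps: pass to the gossip model, prove the shortest-path identity by time reversal, and compute the mean of the resulting minimum.

The proof in this paper replaces the first two steps by one observation: *an update is never affected by earlier updates, so the age is distributed as the first delivery time of an empty network.* The mean of that time is a sum of $n+1$ terms, which are exactly the terms of the formula. The proof follows the actual servers forward in time. It needs no SHS, fake updates, time reversal or transforms, and there are no equations to solve.

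Relating the age to the wait for a fresh delivery is not a new idea. The closest use we know is by Dadlani et al. [9, eq. (12)], for servers sharing a first-come-first-serve queue. There, old packets delay fresh ones, so the wait must be averaged over the stationary state of the queue. A related quantity appears in the infinite-server analysis of Talak and Modiano [10]. For one LCFS server, the age distribution is given in [11]. Our contribution is to note that preemption removes the dependence on the state, and that the formula of [2] can then be read off directly.

Section II describes the model and relates the age to the first delivery. Subsection III-A completes the proof of the main theorem. Subsection III-B and Section IV, which that proof does not use, treat multiple sources and unequal servers. Section V concludes.

## II. System Model and Preliminaries

Notation: $[n]=\{1,\dots,n\}$. Empty sums equal $0$ and empty products equal $1$.

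There are $m$ sources, $n$ servers and one monitor. Updates of source $i$ arrive at server $j$ as a Poisson process of rate $\lambda_j^{(i)}>0$, and an update is generated at the instant it arrives. Each update at server $j$ has an exponential service time of rate $\mu_j>0$. All arrival processes and service times are independent. The LCFS rule is the following:

> An update that arrives at time $g$ with service time $S$ is delivered at time $g+S$, unless another update arrives at the same server before then, in which case it is dropped.

The network is *homogeneous* if $\lambda_j^{(i)}=\lambda^{(i)}$ and $\mu_j=\mu$ for all $i,j$. In that case $\lambda=\sum_i\lambda^{(i)}$ denotes the total arrival rate at one server.

Fix a source. Its AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the latest generation time among its updates delivered by time $t$. The average AoI is defined in [2] by the two limits

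$$
\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt=\lim_{t\to\infty}\mathbb E[\Delta(t)]. \tag{1}
$$

We take the arrival processes to run over the whole real line, so that the network is stationary. Lemma 2 shows that the initial state does not matter.

Let $T$ be the time that a network started with all servers idle takes to deliver its first update of the fixed source.

**Lemma 1.** *For every $t$, the age $\Delta(t)$ has the same distribution as $T$.*

*Proof.* For $x\ge0$, we have $\Delta(t)>x$ exactly when no update of the source generated in $[t-x,t]$ has been delivered by time $t$. The fate of an update depends only on its own service time and on later arrivals. Hence these updates are served exactly as they would be if the network were empty at time $t-x$. The arrival and service statistics do not change with time, so $P[\Delta(t)>x]=P[T>x]$. ∎

Thus $\mathbb E[\Delta(t)]=\mathbb E[T]$. In [2], the agreement of the two limits in (1) is attributed to stationarity and ergodicity. For completeness we include the routine verification. It uses Birkhoff's ergodic theorem in the following form [12, Ch. 6]: if $(\xi_k)_{k\in\mathbb Z}$ are i.i.d. and $Y_k=f(\xi_k,\xi_{k-1},\dots)$ is integrable for a fixed measurable $f$, then $\frac1N\sum_{k=0}^{N-1}Y_k\to\mathbb E[Y_0]$ almost surely.

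**Lemma 2.** *If $\mathbb E[T]<\infty$, then both limits in (1) equal $\mathbb E[T]$, the first almost surely. The same holds if the network starts at time $0$ with any given finite age and any earlier updates in service.*

*Proof.* Let $\xi_k$ list the arrivals in $[k,k+1)$, timed from $k$, with their sources, servers and service times. Put $Y_k=\int_k^{k+1}\Delta(t)\,dt$, which has mean $\mathbb E[T]$ by Lemma 1. The ergodic theorem gives the first limit along integers $\tau$, and hence along all $\tau$ because $\Delta(t)\ge0$. The second limit is immediate from Lemma 1.

Let $\tilde\Delta(t)$ be the age in a network started at time $0$ and fed the same updates from then on. Realize $T$ as the first delivery time among these updates of the source. The two ages coincide for $t\ge T$. Before $T$, each lies between $t$ and $t$ plus its initial value. Therefore

$$
|\tilde\Delta(t)-\Delta(t)|\le\big(\tilde\Delta(0)+\Delta(0)\big)\mathbf 1\{t<T\},\qquad t\ge 0.
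$$

The right side has an almost surely finite integral over $t$, and its mean tends to $0$ by dominated convergence. So neither limit changes. ∎

## III. AoI in Homogeneous Networks

### A. Single Source Multiple Sensors

Let $m=1$ and follow an initially empty network up to time $T$. Say that it is in *stage $k$* when $k$ servers are busy. Service times are memoryless, so the stage is a Markov chain with three kinds of events.

**Case I.** An update arrives at an idle server. This occurs at rate $(n-k)\lambda$ and starts stage $k+1$.

**Case II.** A busy server delivers its update. This occurs at rate $k\mu$, and the time is then $T$.

**Case III.** An update arrives at a busy server. The server stays busy, so the stage does not change.

We can now prove the main theorem of [2].

**Theorem 1** ([2, Thm. 1]). *Let $n\ge1$, $\lambda,\mu>0$ and $\rho=\lambda/\mu$. The average AoI of the homogeneous single-source $n$-server LCFS network is*

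$$
\Delta=\frac1\mu\left[\frac1{n\rho}\sum_{j=1}^{n-1}\prod_{i=1}^{j}\frac{\rho(n-i+1)}{i+(n-i)\rho}+\frac1{n\rho}+\frac1{n^2}\prod_{i=1}^{n-1}\frac{\rho(n-i+1)}{i+(n-i)\rho}\right]. \tag{2}
$$

*Proof.* Put $r_k=(n-k)\lambda+k\mu$. Once reached, stage $k$ lasts $1/r_k$ on average. It leads to stage $k+1$ with probability $(n-k)\lambda/r_k$, and otherwise it ends at $T$. Adding the mean times spent in the stages, and using $r_0=n\lambda$, we get

$$
\mathbb E[T]=\sum_{k=0}^{n}\frac1{r_k}\prod_{i=0}^{k-1}\frac{(n-i)\lambda}{r_i}
=\frac1{n\lambda}\sum_{k=0}^{n}\prod_{i=1}^{k}\frac{\rho(n-i+1)}{i+(n-i)\rho}. \tag{3}
$$

This is finite, so it equals $\Delta$ by Lemma 2. The terms $1\le k\le n-1$ form the first summand of (2), and the term $k=0$ is the second. The term $k=n$ is the third, because its last factor is $\rho/n$. ∎

### B. Multiple Sources Multiple Sensors

With several sources, an arrival preempts the update in service whatever its source. This case was treated in [2] for $n=2,3$, and in [3] for general $n$ by a recursive algorithm. Lemma 1 reduces it to Theorem 1 with modified rates. The one-server age transform used below is known (see, e.g., [13]), and we rederive it.

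**Theorem 2.** *Consider source $i$ in a homogeneous $m$-source $n$-server LCFS network. Let $a,b>0$ satisfy $a+b=\lambda+\mu$ and $ab=\lambda^{(i)}\mu$. The average AoI of source $i$ is*

$$
\Delta_i=\frac1{na}\sum_{k=0}^{n}\prod_{l=1}^{k}\frac{(n-l+1)a}{(n-l)a+lb}. \tag{4}
$$

*Proof.* Such $a,b$ exist because $(\lambda+\mu)^2\ge4\lambda\mu\ge4\lambda^{(i)}\mu$. The time $T$ is the minimum of $n$ independent copies of the time that one server takes to deliver an update of source $i$. Let $\phi_1(s)$ be the Laplace transform of this time when the server starts with such an update, and $\phi_0(s)$ when it does not. Conditioning on the first transition gives

$$
(s+\lambda^{(i)})\phi_0=\lambda^{(i)}\phi_1,\qquad
(s+\mu+\lambda-\lambda^{(i)})\phi_1=\mu+(\lambda-\lambda^{(i)})\phi_0 .
$$

Hence

$$
\phi_0(s)=\frac{\lambda^{(i)}\mu}{s^2+(\lambda+\mu)s+\lambda^{(i)}\mu}=\frac{ab}{(s+a)(s+b)}.
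$$

The same computation gives the same transform for a single-source server with arrival rate $a$ and service rate $b$. So $\mathbb E[T]$ is given by (3) with $(a,b)$ in place of $(\lambda,\mu)$, and Lemma 2 applies. ∎

For $n=2$, formula (4) equals $\frac1{2(\lambda+\mu)}+\frac{\lambda+\mu}{2\mu\lambda^{(i)}}$, as in [2, Thm. 2]. For $n=3$, with $\rho=\lambda/\mu$ and $\rho^{(i)}=\lambda^{(i)}/\mu$, it equals

$$
\Delta_i=\frac{1}{3\mu}\cdot\frac{(1+\rho)\big(2(1+\rho)^2+5\rho^{(i)}\big)}{\rho^{(i)}\big(2(1+\rho)^2+\rho^{(i)}\big)}.
$$

The expression in the arXiv text of [2, Thm. 3] has a different denominator. It agrees with ours for one source, but it cannot hold in general. It stays bounded as $\lambda^{(1)}\to0$ with $\lambda$ fixed, whereas $\Delta_1\ge1/(3\lambda^{(1)})$. Theorem 1 is unaffected.

## IV. Heterogeneous Network for a Single Source

Now let $m=1$, and let server $j$ have arrival rate $\lambda_j$ and service rate $\mu_j$. The only change from Subsection III-A is that a stage is the *set* $B$ of busy servers. The rate of leaving it is

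$$
r(B)=\sum_{j\notin B}\lambda_j+\sum_{j\in B}\mu_j .
$$

**Theorem 3.** *The average AoI of the single-source $n$-server LCFS network with positive rates $\lambda_j,\mu_j$ is*

$$
\Delta=\frac1{r(\emptyset)}\sum_{k=0}^{n}\ \sum_{(j_1,\dots,j_k)}\ \prod_{l=1}^{k}\frac{\lambda_{j_l}}{r(\{j_1,\dots,j_l\})}, \tag{5}
$$

*where the inner sum runs over ordered lists of $k$ distinct elements of $[n]$, with one empty list for $k=0$.*

*Proof.* Write $B_l=\{j_1,\dots,j_l\}$. The probability that the empty network passes through $B_1,\dots,B_k$ before $T$ is $\prod_{l=1}^k\lambda_{j_l}/r(B_{l-1})$. It then stays in $B_k$ for a mean time $1/r(B_k)$. Summing over all lists shows that $\mathbb E[T]$ is the right side of (5), and Lemma 2 applies. ∎

For $n=2$ this recovers [2, Thm. 5]. An equivalent expression for general $n$ can also be obtained by unrolling the recursion of [6].

## V. Conclusion

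For parallel LCFS servers with independent Poisson arrivals, the average AoI equals the mean time that an empty network takes to make its first delivery. With exponential service, splitting this time by the number of busy servers proves the formula of Javani, Zorgui and Wang and explains each of its terms. The same identity covers multiple sources with identical servers, and a single source with unequal servers. Lemma 1 does not use the exponential form of the service times, so it may also be useful for other service distributions.
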